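# Optimal Bayesian Diffusion Auctions on Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusion auction, the seller relies on buyers to invite their own competitors. Zhang, Zheng and Zhao proved that no such auction is optimal on every network, and asked for the optimal auction when the network is also drawn from a prior. We study this question under Bayesian incentive compatibility, with all valuations and neighbor sets independent.

For valuations with finite support, an optimal mechanism scores each buyer by her own bid and invitations. If the buyers are symmetric, or each buyer's possible neighbor sets are nested, the score is non-decreasing in both. For symmetric buyers, an exact optimum is computable in polynomial time.

When edges are independent, hazard rates are monotone and buyers invite before learning their valuations, we solve the problem explicitly for arbitrary edge probabilities. The optimal auction is Myerson's, with each buyer's information rent reweighted so that all her neighbor sets give her the same expected utility. A randomized polynomial-time algorithm finds an auction within an additive $\varepsilon$ of its revenue.

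Finally, for finite supports, the need to incentivize invitations costs at most half of the optimal revenue. This holds even for many items and additive or unit-demand buyers whose values are correlated across items.

## 1 Introduction

A seller on a social network knows only a few of her potential buyers, and the others hear of the sale only if someone passes the news on. A buyer has little reason to do so, since each person she informs may outbid her. Diffusion auctions, introduced by Li et al. [15], treat a buyer's neighbor set as private information and give her an incentive to reveal it.

Zhang, Zheng and Zhao [20] asked how much revenue such an auction can earn. They matched the revenue of Myerson's mechanism [17] when the number of buyers is known, and showed that no mechanism does so on all networks. As the final aim of this line of work, they proposed maximizing expected revenue over a prior on both valuations and networks, for instance a prior with random edges. They also suggested that the solution should use "reserve structures" as Myerson's uses reserve prices.

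This problem is not a standard auction problem. A type consists of a number and a set, so a buyer may have exponentially many types. Moreover, her report determines who else takes part. We study the problem under the incentive notion of Myerson's theorem, Bayesian incentive compatibility (BIC), with independent valuations and neighbor sets. This notion is weaker than the dominant-strategy notion of [20]. In the optimal auctions of Theorems 2, 3 and 6, truthful bidding remains optimal whatever the others report, but inviting is optimal only in expectation.

We begin with the timing of [20], in which a buyer knows her valuation when she invites, and with valuations of finite support. Duality shows that a scoring auction is optimal (Theorem 2). Our main result here is that the scores are monotone in the invitations when the prior is symmetric or nested (Theorem 3). Thus inviting more people never raises a buyer's reserve price, which gives reserve structures a precise form. Symmetric priors include directed Erdős–Rényi graphs with i.i.d. valuations, and for them an optimum can be computed exactly (Proposition 4).

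We next let buyers invite before they learn their valuations, as when an announcement circulates before the item can be inspected. For arbitrary independent edges and heterogeneous priors with monotone hazard rates, the optimal auction ranks buyers by
$$v_i-\alpha_i(r_i)\,\frac{1-F_i(v_i)}{f_i(v_i)},$$
where $r_i$ is the set that buyer $i$ invites (Theorem 6). The weight $\alpha_i$ has mean one and is non-increasing in $r_i$. Cash rewards are paid only after it has fallen to zero. Although there are exponentially many weights, a near-optimal auction can be found in polynomial time (Theorem 7).

Last, we bound the cost of invitations in the timing of [20]. For finite supports, a BIC diffusion mechanism earns half the revenue of any truthful mechanism to which invitations come for free (Theorem 9). This covers multi-item auctions whose optimal form is unknown. For additive buyers, diffusion on two independent copies of the network earns as much as free invitations on one, in the spirit of Bulow and Klemperer [4].

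### 1.1 Other Related Work

The closest earlier work is by Zhou and Zhang [21], who find the optimal mechanism when one existing buyer may refer one potential buyer. They identify three instruments: a lower virtual value without a referral, a higher one with a referral, and sometimes a fixed bonus. We find the same instruments in networks where every buyer may refer many others and referrals overlap and cascade.

Under dominant strategies, Li, Hao and Zhao [14] characterize truthful diffusion auctions, and Bhattacharyya et al. [2] optimize within a class of referral auctions. Revenue approximations appear in [13, 19, 20]. They concern each fixed network and are not directly comparable with Theorem 9. The ratio in [20] can be arbitrarily small, depending on the value prior.

Theorem 2 and Proposition 4 adapt the reduced-form and duality methods of [3, 5, 6]. Our invitation constraints resemble those of the FedEx problem [10] and its partially ordered version [8], which have a single buyer. Weighted virtual values go back to Myerson and Satterthwaite [18]. Lemma 8 is a decoupling inequality of the kind studied in [7], and its proof uses the greedy price process of Dobzinski, Nisan and Schapira [9]. Bergemann et al. [1] also obtain a factor of two by bounding every dual solution, for gains from trade.

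## 2 Preliminaries

### 2.1 The Model

A seller $s$ has one item, and $N=\{1,\dots,n\}$ is the set of potential buyers. Buyer $i$ has type $t_i=(v_i,r_i)$, with valuation $v_i\ge0$ and neighbor set $r_i\subseteq N\setminus\{i\}$. The seller observes her own neighbor set $r_s$. A buyer reports a bid $v_i'$ and invites a set $r_i'\subseteq r_i$.

**Definition 1.** A buyer is **valid** if a directed path of invitations leads from $s$ to her. Let $V$ be the set of valid buyers. A **diffusion mechanism** maps $r_s$ and the reports of $V$ to winning probabilities $\pi_i$ and payments $p_i\in\mathbb R$. We require $\sum_i\pi_i\le1$, and $\pi_i=p_i=0$ for $i\notin V$.

We draw $v_i\sim F_i$, $r_i\sim\mu_i$ and $r_s\sim\mu_s$, **all independently**. Let $S_i$ be the support of $\mu_i$. A buyer knows only the prior, her own type and the fact that she was invited. A buyer whose report lies outside the support gets nothing and pays nothing, so we can ignore such reports.

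Whether $i$ is valid does not depend on her own type or report. Let $\rho_i$ be the probability of this event when the others are truthful. We delete buyers with $\rho_i=0$. Let $x_i(v,r)$ and $P_i(v,r)$ be her expected allocation and payment when she reports $(v,r)$ and the others are truthful, and put
$$U_i(v,r)=v\,x_i(v,r)-P_i(v,r).$$
Conditioning on validity would only divide these quantities by $\rho_i$.

**Definition 2.** A diffusion mechanism is **BIC** if $U_i(v,r)\ge v\,x_i(v',r')-P_i(v',r')$ for all types $(v,r)$ and $(v',r')$ with $r'\subseteq r$. It is **individually rational (IR)** if $U_i\ge0$. It is **optimal** if it maximizes expected revenue among BIC and IR diffusion mechanisms.

The competing mechanisms may randomize and pay rewards. They include every dominant-strategy, individually rational diffusion auction.

### 2.2 Myerson's Mechanism

If $F_i$ has density $f_i$, let $h_i=(1-F_i)/f_i$. Under monotone hazard rates, Myerson's mechanism sells to the buyer with the highest positive virtual bid $v_i-h_i(v_i)$ and charges her lowest winning bid. For finite supports, we use the same name for the revenue-optimal truthful auction on a given set of buyers. Let $\mathrm{MYE}$ be its expected revenue on $V$ when everyone invites all her neighbors automatically.

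## 3 Optimal Diffusion Mechanisms

In this section each $F_i$ has finite support, and no regularity is assumed. We drop the index $i$ when discussing one buyer. Her valuations are $a_1<\dots<a_K$, with probabilities $f_k>0$ and gaps $\Delta_k=a_{k+1}-a_k$. We abbreviate $(a_k,r)$ to $(k,r)$, and interleave her allocations with the slopes of her utility:
$$y_{2k-1}(r)=x(k,r),\qquad y_{2k}(r)=\frac{U(k+1,r)-U(k,r)}{\Delta_k}.$$

**Lemma 1.** *A mechanism is BIC and IR if and only if, for every buyer, every $k$ and all $r,r'$ in her support,*
$$y_1(r)\le y_2(r)\le\dots\le y_{2K-1}(r),\tag{1}$$
$$U(1,r)\ge0,\tag{2}$$
$$U(k,r)\ge U(k,r')\quad\text{if }r'\subsetneq r.\tag{3}$$

*Proof.* For fixed $r$, (1) lists the incentive constraints between adjacent bids. They make $x$ non-decreasing, so summing them gives the constraints between all bids. They also make $U$ non-decreasing in $k$, so IR reduces to (2).

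Condition (3) rules out withholding invitations while bidding truthfully. If type $(k,r)$ reports $(k',r')$, she obtains what type $(k,r')$ would obtain from that report. This is at most $U(k,r')\le U(k,r)$. ∎

Any allocation rule can be paired with any $U$ by charging a valid buyer $(a_kx-U)/\rho$. The seller's problem is therefore the linear program
$$\max_{\pi,U}\ \sum_i\mathbb E\,[v_ix_i(t_i)-U_i(t_i)]\quad\text{subject to (1)–(3)}.\tag{P}$$

### 3.1 The Invitation Scoring Mechanism

The following mechanism is specified by scores $\sigma_i(k,r)$, cutoffs $z_{i,l}(r)\in[a_l,a_{l+1}]$, bonuses $b_i(r)\ge0$ and a tie-breaking rule.

> **Invitation Scoring Mechanism (ISM)**
>
> INPUT: the reports of the valid buyers.
>
> 1. Give each valid buyer the score of her report, and give the seller score $0$.
> 2. Allocate the item to a participant with the highest score, breaking ties by lottery.
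> 3. Suppose valid buyer $i$ reports $(k,r)$. Let $\pi^{(l)}$ be her winning probability had she reported $(l,r)$. Charge her
> $$a_1\pi^{(1)}+\sum_{l<k}z_{i,l}(r)\big(\pi^{(l+1)}-\pi^{(l)}\big)-b_i(r).$$
>
> OUTPUT: the allocation $\pi$ and the payment $p$.

**Theorem 2.** *For valuations with finite support, some ISM with scores non-decreasing in the bid is optimal. In it, for any invitations of a buyer and any reports of the others, truthful bidding maximizes her utility and makes it non-negative, in expectation over the lottery.*

*Proof.* For $\tau\in(0,1]$, add to the objective of (P) the term $\tau\,\mathbb E[\mathrm{Ent}(\pi)]$. Here $\mathrm{Ent}$ is the Shannon entropy of the lottery over $V\cup\{s\}$. The new objective is concave. Its maximum is attained, with $U$ bounded uniformly in $\tau$, because feasible utilities are non-negative and have negative coefficients.

The constraints (1)–(3) can all hold strictly. Let a valid buyer with her $k$-th valuation win with probability $k/(nK)$, take each $y_{2k}$ midway between its neighbors, and put $U(1,r)=1+|r|$. By Slater's condition, optimal Lagrange multipliers exist. They are bounded uniformly in $\tau$, since their inner product with the slacks of this point is at most the gap between its value and the optimum.

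Name the multipliers as follows:

- $\mu(r)M_j(r)$ for $y_j(r)\le y_{j+1}(r)$, with $M_0=M_{2K-1}=0$;
- $\mu(r)H_0(r)$ for (2);
- $C_k(r,r')$ for (3).

Set $H_K=0$ and define
$$\sigma(k,r)=a_k+\frac{M_{2k-2}(r)-M_{2k-1}(r)}{f_k},\qquad H_k(r)=\frac{M_{2k-1}(r)-M_{2k}(r)}{\Delta_k},\tag{4}$$
the latter for $1\le k<K$. The coefficient of the free variable $U(k,r)$ in the Lagrangian must vanish, which gives
$$H_{k-1}(r)-H_k(r)=f_k+\frac{\sum_{r''\supsetneq r}C_k(r'',r)-\sum_{r'\subsetneq r}C_k(r,r')}{\mu(r)}.\tag{5}$$
The rest of the Lagrangian is $\mathbb E[\sum_{i\in V}\sigma_i(t_i)\pi_i+\tau\,\mathrm{Ent}(\pi)]$. Its unique maximizer is
$$\pi_i=\frac{e^{\sigma_i(t_i)/\tau}}{1+\sum_{j\in V}e^{\sigma_j(t_j)/\tau}}\qquad(i\in V).\tag{6}$$
Hence
$$x(k,r)=G_r(\sigma(k,r)),\tag{7}$$
where $G_r(z)$ is the buyer's expected allocation when she invites $r$ and has score $z$. It is strictly increasing in $z$. It is non-increasing in $r$, because further invitations only add terms to the denominator of (6). By (1) and (7), $\sigma$ is non-decreasing in $k$. Then so is $\pi_i$ in (6), for any reports of the others.

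Let $\tau\to0$ along a sequence on which $\sigma$, $\pi$ and $U$ converge. The limit is feasible for (P). It is optimal because the entropy term lies in $[0,\tau\ln(n+1)]$. Both monotonicity properties persist, and by (6) only a highest score can win.

It remains to set the payments. Take $b(r)=U(1,r)/\rho$. By (1), we can choose $z_l\in[a_l,a_{l+1}]$ with
$$U(l+1,r)-U(l,r)=(z_l-a_l)\,x(l,r)+(a_{l+1}-z_l)\,x(l+1,r).$$
Step 3 then yields exactly the expected utilities $U$. For fixed other reports, raising the bid from $a_l$ to $a_{l+1}$ changes the utility of valuation $v$ by $(v-z_l)(\pi^{(l+1)}-\pi^{(l)})$. So truthful bidding is optimal. Bidding $a_1$ already gives a valid buyer at least $b(r)\ge0$. ∎

Intuitively, the even-indexed multipliers perform ironing. If they vanish, the score is $a_k-\Delta_kH_k(r)/f_k$. Averaging (5) over $r$ gives $\mathbb E_r H_k(r)=1-F(a_k)$. The seller thus keeps Myerson's distortion on average and redistributes it among the neighbor sets.

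### 3.2 Reserve Structures

Theorem 2 does not say which neighbor sets are favored. This is not evident, since (3) orders utilities while the scores govern their slopes. We settle the question for two families of priors.

**Definition 3.** A prior is **nested** if every $S_i$ is totally ordered by inclusion. It is **symmetric** if the buyers share one distribution of $v_i$ and one distribution of $|r_i|$, and every neighbor set, including $r_s$, is uniform given its size.

Nested priors allow arbitrary underlying graphs and heterogeneous valuations. For example, each buyer may have a known list of friends but be able to contact them only with some probability. Symmetric priors allow any degree distribution.

**Theorem 3.** *If the prior is nested or symmetric, the scores in Theorem 2 can also be chosen non-decreasing in the invited set. In the symmetric case, all buyers have one score function $\sigma(k,|r|)$.*

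*Proof.* In the nested case, keep in (3) only the constraints between consecutive sets. This does not change the feasible region.

In the symmetric case, replace $x_i(k,r)$ and $U_i(k,r)$ by their averages $x(k,d)$ and $U(k,d)$ over all $i$ and all $r$ of size $d$. Impose (1) and (2) on the averages, and (3) between consecutive possible sizes. This relaxes (P), since a uniform $d'$-subset of a uniform $d$-set is uniform. The proof of Theorem 2 applies to the relaxation, with $d$ in place of $r$, and gives scores $\sigma(k,d)$. The rule (6) is then symmetric, so its expected allocations equal their averages and the solution is feasible for (P). Also, $G_d$ is non-increasing in $d$.

In either case, fix $\tau>0$ and two consecutive sets or sizes. Unprimed symbols refer to the larger and primed symbols to the smaller. It suffices to prove $\sigma(k)\ge\sigma'(k)$ for all $k$, as this persists when $\tau\to0$. Put
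$$W_k=U(k)-U'(k)\ge0,\qquad \delta_k=H_k-H'_k,\qquad L_j=M_j-M'_j,\qquad g_j=L_{j-1}-L_j.$$
By (4), $g_{2k-1}=f_k(\sigma(k)-\sigma'(k))$ and $g_{2k}=\Delta_k\delta_k$. We use three facts.

- **(a)** If $\sigma(k)\le\sigma'(k)$, then $x(k)\le x'(k)$, and strictly so if the first inequality is strict. This follows from (7).
- **(b)** If $M_j>0$, then $y_j=y_{j+1}$, and likewise with primes. This is complementary slackness.
- **(c)** If $W_k>0$, then $\delta_{k-1}\ge\delta_k$. Indeed, the multiplier $C_k$ between the two levels vanishes, so (5) gives $H_{k-1}-H_k\ge f_k\ge H'_{k-1}-H'_k$. Moreover, if $W_1>0$, then $U(1)>0$, so $H_0=0$ and $\delta_0\le0$.

Suppose that $\sigma(k_0)<\sigma'(k_0)$, and let $j_0=2k_0-1$. Then $y_{j_0}<y'_{j_0}$ by (a), and $L_{j_0-1}<L_{j_0}$.

*Step 1: some $k<K$ has $\delta_k>0$ and $y_{2k}<y'_{2k}$.* We have $L_{j_0}>0$ or $L_{j_0-1}<0$.

In the first case, let $j>j_0$ be the first index with $L_j\le0$. It exists because $L_{2K-1}=0$. Then $g_j>0$, and (b) gives $y_j=y_{j_0}<y'_{j_0}\le y'_j$. If $j=2k-1$ were odd, (7) would give $\sigma(k)=\sigma(k_0)<\sigma'(k_0)\le\sigma'(k)$, contradicting $g_j>0$.

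In the second case, let $j<j_0$ be the last index with $L_{j-1}\ge0$. It exists because $L_0=0$. Then $g_j>0$, and (b) gives $y'_j=y'_{j_0}>y_{j_0}\ge y_j$. If $j=2k-1$ were odd, we would have $\sigma'(k)=\sigma'(k_0)>\sigma(k_0)\ge\sigma(k)$, again contradicting $g_j>0$.

In both cases $j=2k$ is even, and this $k$ has the required properties.

*Step 2: no such $k$ exists.* Since $y_{2k}<y'_{2k}$, we have $W_k>W_{k+1}\ge0$. Let $l$ be the least index such that $W_l,\dots,W_k$ are all positive. By (c),
$$\delta_{l-1}\ge\delta_l\ge\dots\ge\delta_k>0.$$
The last part of (c) excludes $l=1$. Hence $W_{l-1}=0<W_l$, and so $y_{2l-2}>y'_{2l-2}$.

Let $[u,w]$ be the maximal interval of indices that contains $2l-2$ and on which $y>y'$. Then $w<2k$. Also $u>2l-4$: this is trivial for $l=2$, and otherwise $W_{l-2}\ge0=W_{l-1}$ gives $y_{2l-4}\le y'_{2l-4}$. So $g_j>0$ at every even $j\in[u,w]$. By (a), $g_j>0$ at every odd $j\in[u,w]$ too. Summing gives $L_{u-1}>L_w$.

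On the other hand, either $u=1$ or $y_{u-1}\le y'_{u-1}\le y'_u<y_u$. Thus $M_{u-1}=0$ and $L_{u-1}\le0$. Similarly, $y'_w<y_w\le y_{w+1}\le y'_{w+1}$ gives $M'_w=0$ and $L_w\ge0$. This is a contradiction. ∎

Call a buyer's lowest bid with a non-negative score her reserve price. Theorem 3 says that it can only fall as she invites more people.

**Proposition 4.** *For a symmetric prior with finite valuation support and rational data, an optimal mechanism can be computed exactly in time polynomial in $n$, $K$ and the bit length.*

*Proof.* Call a pair $(k,d)$ a class. The achievable vectors $(x(k,d))$ form a polytope $X$ of dimension at most $Kn$. A linear function on $X$ assigns a score to each class. It is maximized by ordering the classes of positive score and serving a uniformly chosen valid buyer from the first class present.

Let $Q(A)$ be the probability that no valid buyer has her class in $A$. If $A$ is the set of classes ahead of $(k,d)$ in the order, then
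$$n f_k\mu(d)\,x(k,d)=Q(A)-Q(A\cup\{(k,d)\}).$$

To compute $Q(A)$, reveal the types of the valid buyers one at a time. Suppose $m$ buyers have been discovered. If the next buyer has degree $d$, she discovers $j$ new ones with probability $\binom{n-m}{j}\binom{m-1}{d-j}/\binom{n-1}{d}$. A dynamic program over the numbers of discovered and revealed buyers therefore gives $Q(A)$ exactly, with polynomial bit length.

For rational polytopes with vertices of polynomial bit length, polynomial-time linear optimization yields polynomial-time separation and decomposition into vertices [11]. We can thus solve the averaged program from Theorem 3 by the ellipsoid method, and write its solution as a lottery over the symmetric priority rules above. Charging $(a_kx-U)/\rho$ completes the mechanism. ∎

## 4 Optimal Mechanisms with Early Invitations

We now let a buyer choose her invitations before she learns her valuation. She may still walk away at no cost after learning it. Throughout this section:

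- each event $j\in r_i$ occurs independently, with an arbitrary probability $q_{ij}$;
- each $F_i$ has a continuous positive density on $[0,1]$, and $h_i$ is non-increasing.

**Definition 4.** Let $\bar U_i(r)=\mathbb E_{v_i}U_i(v_i,r)$. A diffusion mechanism is **truthful with early invitations** if, for every buyer $i$,

1. $U_i(v,r)\ge\max\{0,\ v\,x_i(v',r)-P_i(v',r)\}$ for all $v,v'$ and $r\in S_i$;
2. $\bar U_i(r)\ge\bar U_i(r')$ for all $r'\subseteq r$ in $S_i$.

Let $\mathrm{OPT}_e$ be the highest expected revenue of such a mechanism.

Every BIC and IR mechanism qualifies, so $\mathrm{OPT}_e$ also bounds the revenue in the timing of Section 3.

### 4.1 Equal-Rent Myerson's Mechanism

Given weights $\alpha_i:S_i\to\mathbb R_{\ge0}$, the **$\alpha$-auction** sells to the valid buyer with the highest positive score $v_i-\alpha_i(r_i)h_i(v_i)$ and charges her lowest winning bid. Scores are strictly increasing in $v_i$, so truthful bidding is optimal and ties have probability zero. By the envelope formula, the expected utility of a buyer who invites $r$ is her **rent**
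$$R_i(r)=\mathbb E[h_i(v_i)\pi_i\mid r_i=r].$$
Define the convex function
$$\Phi(\alpha)=\mathbb E\max\Big\{0,\ \max_{i\in V}\big(v_i-\alpha_i(r_i)h_i(v_i)\big)\Big\}.$$
Let $\alpha^*$ minimize $\Phi$ over the compact set of non-negative weights with $\mathbb E\,\alpha_i(r_i)=1$ for all $i$. Let $R_i^*$ be the rents of the $\alpha^*$-auction, and put $c_i=\max_rR_i^*(r)$.

**Lemma 5.** *If $\alpha_i^*(r)>0$, then $R_i^*(r)=c_i$. Moreover, $\alpha_i^*$ is non-increasing in $r$.*

*Proof.* The maximizer inside $\Phi$ is almost surely unique, and each $h_i$ is bounded. By dominated convergence, the derivative of $\Phi$ at $\alpha^*$ in a feasible direction $\gamma$ is $-\sum_{i,r}\mu_i(r)\gamma_i(r)R_i^*(r)$. If $\alpha_i^*(r)>0$ and $R_i^*(r')>R_i^*(r)$, then moving weight from $r$ to $r'$ while keeping the mean would lower $\Phi$. This proves the first claim.

Let $R(a,r)$ be the rent of $i$ when she invites $r$ and has weight $a$, with the other weights fixed. It is non-increasing in $r$, since invitations only add rivals.

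It is also strictly decreasing in $a$. Raising $a$ to $a'$ never turns a loss into a win. The function $v/h_i(v)$ increases continuously from $0$ to $\infty$, so $a<v_i/h_i(v_i)<a'$ with positive probability. Such a valuation never wins with weight $a'$. With weight $a$, it wins whenever $i$ is valid and all other valuations are small enough, which has positive probability.

Now suppose $r'\subseteq r$ and $\alpha_i^*(r)>\alpha_i^*(r')$. Then
$$c_i=R(\alpha_i^*(r),r)<R(\alpha_i^*(r'),r)\le R(\alpha_i^*(r'),r')\le c_i,$$
which is impossible. ∎

> **Equal-Rent Myerson's Mechanism (ERM)**
>
> INPUT: the reports of the valid buyers.
>
> 1. Run the $\alpha^*$-auction.
> 2. Pay each valid buyer $i$ the bonus $(c_i-R_i^*(r_i'))/\rho_i$.
>
> OUTPUT: the allocation $\pi$ and the payment $p$.

**Theorem 6.** *Under the assumptions of this section, ERM is truthful with early invitations, and its revenue is $\mathrm{OPT}_e=\Phi(\alpha^*)$. Every such mechanism with this revenue has the same allocation almost surely. A buyer's reserve price in ERM is non-increasing in her invited set, and her bonus is positive only if this reserve price is zero.*

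*Proof.* The bonus is non-negative and does not depend on bids, so the first condition of Definition 4 holds. The second holds because $\bar U_i(r)=c_i$ for all $r$. Lemma 5 gives $\mathbb E[\alpha_i^*R_i^*]=c_i$. Hence the revenue of ERM is
$$\sum_i\big(\mathbb E[v_i\pi_i]-c_i\big)=\sum_i\mathbb E[(v_i-\alpha_i^*h_i)\pi_i]=\Phi(\alpha^*).$$

Take any mechanism that is truthful with early invitations. The envelope formula gives
$$\bar U_i(r)=U_i(0,r)+\mathbb E_v[h_i(v)x_i(v,r)]\ge\mathbb E_v[h_i(v)x_i(v,r)].$$
Harris's inequality [12] states that a non-decreasing and a non-increasing function of independent bits have non-positive covariance. As functions of the edges leaving $i$, $\bar U_i$ is non-decreasing by Definition 4, and $\alpha_i^*$ is non-increasing by Lemma 5. Since $\alpha_i^*$ is non-negative with mean one,
$$\mathbb E\,\bar U_i\ \ge\ \mathbb E[\alpha_i^*\bar U_i]\ \ge\ \mathbb E[\alpha_i^*h_i\pi_i].$$
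The revenue is therefore
$$\sum_i\big(\mathbb E[v_i\pi_i]-\mathbb E\,\bar U_i\big)\le\mathbb E\sum_{i\in V}(v_i-\alpha_i^*h_i)\pi_i\le\Phi(\alpha^*).$$
Equality forces the allocation of the $\alpha^*$-auction almost surely. Finally, the reserve price solves $v/h_i(v)=\alpha_i^*(r)$, so the last claims follow from Lemma 5. ∎

Intuitively, the seller first rewards an inviter by removing distortions that Myerson's mechanism imposes on her. She turns to cash only when none are left. Note that $\Phi(\mathbf 1)=\mathrm{MYE}$. By Lemma 5, $\mathrm{OPT}_e<\mathrm{MYE}$ whenever some buyer's rent under Myerson's mechanism varies with her neighbor set.

### 4.2 Computing the Weights

We cannot list all the weights. Instead, we run a stochastic primal–dual gradient method [16] on all of them implicitly. One sample determines an update for every neighbor set, so any single weight can be recovered by replaying the samples.

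We count the following as unit-cost operations: arithmetic, sampling, evaluating or inverting a score, and evaluating $\int_z^1(1-F_i)$. For $\varepsilon,\beta\in(0,1)$, let
$$\eta=\frac{\varepsilon}{12n^2},\qquad T=\big\lceil32\,\eta^{-4}\ln(4n2^n/\beta)\big\rceil.$$
We write $\langle\cdot\rangle$ for the average over rounds $m=1,\dots,T$.

> **A Sampling Algorithm for ERM**
>
> INPUT: the prior, $\varepsilon$ and $\beta$.
>
> 1. Set $\alpha_i^1\equiv0$ and $\lambda_i^1=\eta$.
> 2. For $m=1,\dots,T$, draw a profile $t^m$, including $r_s$. Let $\chi_i^m$ indicate that $i$ is valid in it. Let $u_i^m(r)$ be her utility in the $\alpha^m$-auction against $t_{-i}^m$ when she invites $r$, averaged over her own valuation. Define
> $$\xi_i^m(r)=u_i^m(r)-\chi_i^m\lambda_i^m,\qquad \zeta_i^m=\chi_i^m\big(\alpha_i^m(r_i^m)-1\big).$$
> Set $\alpha_i^{m+1}(r)=\max\{0,\alpha_i^m(r)+\eta\,\xi_i^m(r)\}$. Let $\lambda_i^{m+1}$ be the point of $[\eta,1]$ nearest to $\lambda_i^m+\eta^3\zeta_i^m$.
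> 3. Set
> $$b_i(r)=\frac{\eta(1+12|r|)-\langle\xi_i(r)\rangle}{\langle\chi_i\rangle+\eta}.$$
>
> OUTPUT: the mechanism that collects the reports, runs the $\alpha^m$-auction for a uniformly random $m$, and pays each valid buyer $b_i(r_i')$.

**Theorem 7.** *Under the assumptions of this section, the algorithm and its output mechanism run in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\beta)$. With probability at least $1-\beta$, the output is exactly truthful with early invitations and earns at least $\mathrm{OPT}_e-\varepsilon$.*

*Proof.* Store the samples, the levels $\lambda_i^m$ and the weights $\alpha_i^m(r_i^m)$. From these, the sequence $\alpha_i^1(r),\alpha_i^2(r),\dots$ for any given $r$ takes one graph search and one auction per round. This gives the running time.

*Step 1: pathwise bounds.* We drop the index $i$. A winner has $\alpha h(v)\le v\le1$, so $0\le u^m(r)\le\chi^m\min\{1,1/\alpha^m(r)\}$. A weight of at least $1/\eta$ therefore cannot increase. Hence $\alpha^m\le1/\eta+\eta$, $|\xi^m|\le\chi^m$ and $|\zeta^m|\le1/\eta$.

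Let $\lambda^*=\max\{\eta,c/\rho\}\in[\eta,1]$. The updates satisfy
$$\alpha^{m+1}\ge\alpha^m+\eta\xi^m,\qquad(\alpha^{m+1})^2\le(\alpha^m)^2+2\eta\alpha^m\xi^m+\eta^2,$$
$$(\lambda^{m+1}-\lambda^*)^2\le(\lambda^m-\lambda^*)^2+2\eta^3\zeta^m(\lambda^m-\lambda^*)+\eta^4.$$
Summing over $m$ gives, for every $r$,
$$\langle\xi(r)\rangle\le\eta,\qquad\langle\alpha(r)\xi(r)\rangle\ge-\eta/2,\qquad\langle\zeta(\lambda-\lambda^*)\rangle\ge-\eta.\tag{8}$$

*Step 2: concentration.* Let $R^m$ be the rent in the $\alpha^m$-auction, and let $A^m=\mathbb E_r\alpha^m(r)$. Given the past, the variables $\chi^m$, $\xi^m(r)$, $\alpha^m(r)\xi^m(r)$ and $\zeta^m(\lambda^m-\lambda^*)$ have respective means
$$\rho,\qquad R^m(r)-\rho\lambda^m,\qquad\alpha^m(r)\big(R^m(r)-\rho\lambda^m\big),\qquad\rho(A^m-1)(\lambda^m-\lambda^*).$$
Over all $i$ and $r$ there are at most $2n2^n$ such sequences, each bounded by $2/\eta$. By Azuma's inequality, the average of each differs from the average of its means by more than $\eta$ with probability at most $2e^{-T\eta^4/32}$. With probability at least $1-\beta$, none does. We assume this from now on.

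*Step 3: incentives.* By (8), $b\ge0$, so the first condition of Definition 4 holds. Put $\theta=\rho/(\langle\chi\rangle+\eta)$. Then $0\le1-\theta\le2\eta/(\langle\chi\rangle+\eta)$, and so $(1-\theta)|\langle\xi(r)\rangle|\le2\eta$. Since $\bar U(r)=\langle R(r)\rangle+\rho\,b(r)$, we get
$$\big|\bar U(r)-\rho\langle\lambda\rangle-\theta\eta(1+12|r|)\big|\le3\eta.\tag{9}$$
Let $r'\subsetneq r$. If $\theta\ge1/2$, then (9) gives $\bar U(r)\ge\bar U(r')$. Otherwise $\langle\chi\rangle+\eta<4\eta$, and
$$b(r)-b(r')\ge\frac{12\eta-2\langle\chi\rangle}{\langle\chi\rangle+\eta}\ge1.$$
Rents lie in $[0,\rho]$, so again $\bar U(r)\ge\bar U(r')$.

*Step 4: revenue.* Evaluate the maximum in $\Phi(\alpha^m)$ at the winner of ERM. Using $R_i^*\le c_i\le\rho_i\lambda_i^*\le c_i+\eta$, we obtain
$$\Phi(\alpha^m)\ge\mathrm{OPT}_e-n\eta-\sum_i\rho_i\lambda_i^*(A_i^m-1).$$
The welfare of the $\alpha^m$-auction is $\Phi(\alpha^m)+\sum_i\mathbb E_r[\alpha_i^mR_i^m]$. By (8) and Step 2, its average is at least
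$$\mathrm{OPT}_e-\tfrac52n\eta+\sum_i\rho_i\big\langle(\lambda_i-\lambda_i^*)(A_i-1)+\lambda_i\big\rangle\ \ge\ \mathrm{OPT}_e-\tfrac92n\eta+\sum_i\rho_i\langle\lambda_i\rangle.$$
By (9), the buyers' total utility is at most $\sum_i\rho_i\langle\lambda_i\rangle+n(12n-8)\eta$. Subtracting leaves revenue at least $\mathrm{OPT}_e-12n^2\eta=\mathrm{OPT}_e-\varepsilon$. ∎

## 5 Approximation Mechanisms

We return to the timing of Definition 2 and to arbitrary distributions $\mu_i$, and we now allow several items. Buyer $i$'s valuation $v_i$ is a vector with finite support, whose coordinates may be correlated. She may receive any bundle from a public downward-closed family $\mathcal F_i$, and she values it additively. Taking all bundles gives an additive buyer, and taking bundles of size at most one gives a unit-demand buyer. Definition 2 extends with $x_i$ a vector.

**Definition 5.** A **reference mechanism** observes the true network and deals only with the buyers reachable from $s$. It is BIC and IR with respect to valuations alone, where expectations are over the entire network and the other valuations. We denote its expected allocations and payments by $x_i^\circ(v_i)$ and $P_i^\circ(v_i)$.

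One example runs the revenue-optimal auction for each realized set $V$. We want to offer each buyer half of her reference menu, whomever she invites. The obstacle is that her type affects which rivals are present, and the next lemma bounds this effect.

Let $w_i(t_i)$ be arbitrary non-negative vectors of item weights. Let $\mathrm{Val}$ be the largest total weight of a feasible allocation to $V$. Let $\widetilde{\mathrm{Val}}$ be the same quantity for the same set $V$, but with weights $w_i(\tilde t_i)$, where $\tilde t$ is an independent copy of the types.

**Lemma 8.** *(i) $\mathbb E\,\widetilde{\mathrm{Val}}\le2\,\mathbb E\,\mathrm{Val}$.*

*(ii) With one item, $\Pr(\widetilde{\mathrm{Val}}\le z)\ge\Pr(\mathrm{Val}\le z)^2$ for all $z\ge0$.*

*Proof.* Starting from $r_s$, repeatedly reveal the type of the lowest-numbered buyer who has been discovered but not yet revealed. This visits exactly $V$. Whether $i$ is visited, and everything revealed before her turn, is independent of $(t_i,\tilde t_i)$.

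(i) Start with all item prices at zero. At buyer $i$'s turn, let $p^i$ be the current prices, and define
$$d_i(w)=\max_{B\in\mathcal F_i}\sum_{\ell\in B}(w_\ell-p_\ell^i).$$
Give her a maximizing bundle for $w_i(t_i)$ in which every term is positive, taking these items from their previous holders. Raise their prices to her weights. The sum of all prices grows by $d_i(w_i(t_i))$.

By downward closure, the final allocation is feasible. Its weight is the final sum of prices $\Sigma$. Thus
$$\Sigma=\sum_{i\in V}d_i(w_i(t_i))\le\mathrm{Val}.$$
Prices never fall, so $\widetilde{\mathrm{Val}}\le\Sigma+\sum_{i\in V}d_i(w_i(\tilde t_i))$. By the independence noted above, the last sum has expectation $\mathbb E\,\Sigma$.

(ii) Let $e_i=\Pr(w_i(t_i)\le z)$, and set
$$Y=\prod_{i\in V}e_i,\qquad Z=\prod_{i\in V}\frac{\mathbf 1[w_i(t_i)\le z]}{e_i},$$
with $0/0=0$. Then $\mathbb EY=\Pr(\widetilde{\mathrm{Val}}\le z)$. Along the exploration, each factor of $Z$ has conditional mean at most one, so $\mathbb EZ\le1$. Almost surely $\mathbf 1[\mathrm{Val}\le z]=\sqrt{YZ}$. The Cauchy–Schwarz inequality finishes the proof. ∎

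**Theorem 9.** *Let valuations have finite support, and fix any reference mechanism.*

*(i) Some BIC and IR diffusion mechanism satisfies $x_i(v,r)=x_i^\circ(v)/2$ and $P_i(v,r)=P_i^\circ(v)/2$ for all types. It obtains half of the reference revenue and half of the reference welfare. In particular, the optimal mechanism of Theorem 2 earns at least $\mathrm{MYE}/2$.*

*(ii) Suppose that buyers are additive and that the seller, with the same items, faces two disjoint independent copies of the population and its network. Then some BIC and IR diffusion mechanism earns the full reference revenue of one copy.*

*Proof.* (i) The vectors $(x_i(v,r))$ achievable by diffusion allocation rules form a polytope. It is downward closed in the non-negative orthant, because the seller can discard each assigned item with a probability that depends on its recipient's type.

Suppose the target lies outside this polytope. Then a non-negative linear functional separates it. Dividing the coefficients by the type probabilities gives weights $w_i\ge0$ with
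$$\tfrac12\sum_i\mathbb E[w_i(t_i)\cdot x_i^\circ(v_i)]>\mathbb E\,\mathrm{Val}.\tag{10}$$
Run the reference mechanism on the network of $t$ with the valuations of $\tilde t$. It produces a feasible allocation to $V$. Given $\tilde t_i$, the expected allocation of $i$ is $x_i^\circ(\tilde v_i)$. Therefore
$$\sum_i\mathbb E[w_i(t_i)\cdot x_i^\circ(v_i)]\le\mathbb E\,\widetilde{\mathrm{Val}}.\tag{11}$$
Together, (10) and (11) contradict Lemma 8(i). So the target is achievable.

Charge each valid buyer $P_i^\circ(v_i')/(2\rho_i)$. Her expected utility from any report in the support is then half of what the same bid gives in the reference mechanism. This proves BIC and IR.

(ii) Use the same target for every buyer in both copies. If it is achievable, the payments from (i) add up to the reference revenue.

Since buyers are additive, we can treat each item separately. Take any non-negative weights on the two copies, with values $\mathrm{Val}_1$ and $\mathrm{Val}_2$, and put $Q_j=\Pr(\mathrm{Val}_j\le z)$. Lemma 8(ii) gives
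$$\tfrac12\sum_{j=1}^2\Pr(\widetilde{\mathrm{Val}}_j>z)\le1-\tfrac12(Q_1^2+Q_2^2)\le1-Q_1Q_2=\Pr(\max_j\mathrm{Val}_j>z).$$
Integrate over $z$ and apply (11) to each copy. The weight of the target is at most $\mathbb E\max_j\mathrm{Val}_j$, so no functional separates it. ∎

The factor $1/2$ is the best possible for scaling a reference allocation in this way. Let the seller know only buyer 1, who knows buyer 2 with probability $q$. Let the reference mechanism give the item to buyer 2 if she is reachable, and otherwise to buyer 1. Scaling by $\gamma$ requires $\gamma(1-q)+\gamma\le1$ when the edge is present, and $q$ can be arbitrarily small. We do not claim that $1/2$ is tight for revenue.

## 6 Numerical Examples

We illustrate ERM with valuations uniform on $[0,1]$. A buyer with weight $a$ has score $(1+a)v-a$ and reserve price $a/(1+a)$.

**Example 1.** The seller knows buyer 1, who knows buyer 2 with probability $1/2$. Buyer 2 has no neighbors, so her weight is $1$. Let buyer 1 have weight $a$ with the edge and $2-a$ without it. Her rents in the two cases are
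$$\frac1{3(1+a)^2}\qquad\text{and}\qquad\frac1{2(3-a)^2}.$$
They agree at $a=4\sqrt6-9\approx0.798$. Inviting lowers her reserve price from about $0.546$ to $0.444$, and no bonus is paid. The revenue is
$$\frac18+\frac1{6(1+a)}+\frac1{4(3-a)}\approx0.3312.$$
For comparison, $\mathrm{MYE}=1/3$, and the dominant-strategy mechanism CWM of [20] earns $5/16=0.3125$.

**Example 2.** Now let buyer 2 know $m$ further buyers with certainty. As $m$ grows, buyer 1's rent with the edge tends to zero, even at weight zero. Without the edge her weight is at most $2$, so her rent is at least $1/18$. For large $m$, Lemma 5 therefore gives her weight $0$ with the edge and $2$ without it. If she invites, she has no reserve price and receives a bonus that tends to $1/18$. Otherwise her reserve price is $2/3$.

## 7 Discussion and Future Work

In the settings of Theorems 3 and 6, the reserve structures anticipated in [20] are reserve prices that fall as a buyer invites more people. Our results rely on Bayesian incentives for invitations, so they do not settle the dominant-strategy version of the question. They also rely on independent neighbor sets, which excludes priors where random friendships are always mutual.

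Two questions remain within our model. The first is whether a near-optimal mechanism can be computed efficiently for arbitrary edge probabilities when buyers know their valuations before inviting. The second is the exact worst-case fraction of Myerson's revenue, which Theorem 9 shows is at least one half.
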